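# The Price of $O(n)$ Connections: Tight Depth Bounds for Sparse Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Transformers with $O(n)$ connections per layer are universal approximators. The networks behind this result are exponentially deep, so it does not tell us what sparsity costs or which pattern to choose. We ask how many sparse layers it takes to replace a dense one, and prove two unconditional answers. The first concerns the *sparsity level*. To reproduce the copying operations of one dense head to high accuracy, $L$ narrow layers need $n^{1+1/L\pm o(1)}$ connections each, and this many suffice. The lower bound covers every fixed pattern, with any arrangement of global tokens. The second concerns the *sparsity pattern*. At finite precision, the depth needed to simulate a dense Transformer is $n^{\pm o(1)}/\alpha$, where $\alpha$ is the vertex expansion of the pattern. This is tight for every pattern, over dense Transformers of fixed head size whose logits are at most the scale needed to address $n$ positions. Thus $4n$ well-placed connections simulate these networks with subpolynomial overhead, while the Fixed pattern loses a factor $\sqrt n$ and the Star pattern loses a factor $n$.

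## 1 Introduction

A dense self-attention layer on $n$ tokens has $n^2$ connections. Sparse Transformers keep only some of them, using local windows, strides, global tokens or random edges [4, 6, 25]. Yun et al. [24] proved that this preserves universal approximation under mild connectivity conditions, even with $O(n)$ connections per layer.

Their construction has depth exponential in $n$, and at that scale all connected patterns look alike. They also asked how the level and the pattern of sparsity affect a model. For networks of moderate size, this is a question about simulation: *if a small dense Transformer computes a function, how large must a sparse Transformer be to compute it too?*

A common guide to pattern design is the number of hops between tokens. We show that this is the wrong quantity. Three standard patterns connect every pair of tokens in two hops, yet their depth overheads are $n^{o(1)}$, $n^{1/2\pm o(1)}$ and $n^{1\pm o(1)}$.

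### 1.1 Summary of contributions

- We determine the tradeoff between depth and sparsity level for copying: $n^{1+1/L\pm o(1)}$ connections per layer at depth $L$ (Theorem 1). To our knowledge, this is the first unconditional polynomial lower bound on connections that covers all fixed patterns at every constant depth.
- We show that vertex expansion determines the depth each pattern needs to simulate dense Transformers satisfying Assumption 1 (Theorem 2).
- We deduce that efficient simulation is possible exactly when the expansion is $n^{-o(1)}$, and we compute the overhead of existing patterns (§3.4).

## 2 Preliminaries and related works

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and $X_S$ for the columns of $X$ indexed by $S$. Logarithms are base 2, and $n$ is sufficiently large. For functions on a unit cube, $\mathsf d_1(f,g)=\int\|f(X)-g(X)\|_1\,dX$, with the entrywise norm.

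### 2.2 Dense and sparse Transformers

We use the architecture of [24]. A *sparsity pattern* gives each token $k$ a set $\mathcal A_k\subseteq[n]$ containing $k$, and has $\sum_k|\mathcal A_k|$ *connections*. The blocks cycle through $p$ patterns $\{\mathcal A^l_k\}$. A block computes
$$
Z_k=X_k+\sum_{i=1}^h W_O^iW_V^iX_{\mathcal A_k^l}\,\mathrm{softmax}\big[(W_K^iX_{\mathcal A_k^l})^TW_Q^iX_k\big]
$$
and outputs $Z+W_2\,\mathrm{ReLU}(W_1Z)$. Biases are allowed but not displayed. The network is *dense* if every $\mathcal A^l_k=[n]$.

Input tokens are padded with zeros to the embedding dimension $d$, and a positional embedding $E$ is added. The output is read from designated rows. The *depth* $L$ is the number of blocks. The *width* is the largest of $d$, the number of heads $h$, the head size $m$ and the hidden size $r$. The *parameters* include $E$.

### 2.3 What is known about the cost of sparsity

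One line of work concerns universality [24, 25]. Cheng et al. [5] show that connectivity alone is sufficient. Shirzad et al. [19] propose expander patterns, which connect all pairs in logarithmically many layers. These results do not give small simulations of a given dense network.

A second line proves lower bounds. Zaheer et al. [25] show that one task needs nearly $n$ layers with $O(n)$ connections, assuming the Orthogonal Vectors Conjecture. Sanford et al. [18] prove unconditional bounds for masks made of a window and global tokens. Ding [7] proves $k^{L-1}\ge n^{1-o(1)}$ for narrow top-$k$ networks computing Andreev's function. That model allows input-dependent patterns but bounds every token's fan-in, so it is incomparable with ours.

A third line concerns algorithms. Attention in fixed dimension has subquadratic algorithms [8]. The best known bound at arbitrary temperature is near-linear for $m\le3$ and $\tilde O(n^{2-2/(\lfloor m/2\rfloor+1)})$ beyond [9]. In growing dimension, attention is conditionally hard [1, 8]. Liu et al. [12] relate hashing-based attention to massively parallel computation.

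## 3 Depth bounds for sparse Transformers

### 3.1 A framework for comparing sparse and dense networks

Our lower bounds use one family of tasks. For a permutation $\pi$ of $[n]$, the *copying task* is
$$
f_\pi:[0,1]^n\to[0,1]^n,\qquad f_\pi(x)_k=x_{\pi(k)}.
$$
One dense head of any fixed size $m\ge2$ performs it. Choose unit vectors $u_1,\dots,u_n\in\mathbb R^m$ at mutual distance $\Omega(n^{-1/(m-1)})$. Using $E$, give token $k$ the key $u_k$ and the query $Bu_{\pi(k)}$, where $B=n^{2/(m-1)}\log^4n$. The correct key wins by $\Omega(\log^4n)$, so the uniform error is $2^{-\Omega(\log^4n)}$.

To measure precision, we say that a network has *state size* $w$ on a finite set of inputs if the embedding at each position and depth takes at most $2^w$ values on that set. Embeddings made of $d$ numbers of $b$ bits have state size at most $db$.

### 3.2 Conditions on the pattern and the dense network

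Draw an edge $j\to k$ whenever $j\in\mathcal A_k^l$ for some $l$. Let $\partial^+S$ and $\partial^-S$ be the out-neighbors and in-neighbors of $S$ that lie outside $S$. The *vertex expansion* is
$$
\alpha=\min_{1\le|S|\le n/2}\frac{\min(|\partial^+S|,|\partial^-S|)}{|S|}.
$$
If $\alpha=0$, some token never influences some other token. We therefore assume $\alpha>0$, in which case $2/n\le\alpha\le2$.

A network has *logit scale* at most $B$ if, in each head and on every input in the unit cube, the largest query norm times the largest key norm is at most $B$.

**Assumption 1.** The dense Transformer has fixed head size $m\ge2$, depth and width $n^{o(1)}$, parameters of magnitude $n^{O(1)}$, and logit scale at most $n^{2/(m-1)+o(1)}$.

The separation of the $u_j$ in §3.1 is the best possible. Hence $n^{2/(m-1)}$ is the scale at which a head with unit keys can first tell all positions apart. The copying heads satisfy Assumption 1.

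### 3.3 The cost of the sparsity level and of the sparsity pattern

**Theorem 1 (level).** *There is an absolute constant $C$ such that the following hold for $1\le L\le\log n$ and $\epsilon=n^{-CL^2}$.*

*(a) Fix any patterns for $L$ blocks, with $\kappa n$ connections per block on average. Call $\pi$ solvable if $\mathsf d_1(f_\pi,g)\le\epsilon$ for some depth-$L$ Transformer $g$ on these patterns with embedding dimension $d$, width at most $n$, and parameters of magnitude at most $2^n$. At most $(2e\kappa d^2)^{nL}$ permutations are solvable. In particular, if a $2^{-n}$ fraction of all permutations are solvable, then*
$$
\kappa n\ \ge\ \frac{n^{1+1/L}}{30\,d^2}.
$$

*(b) There are $L$ patterns, each with $O(n^{1+1/L}\log n)$ connections, on which every $\pi$ is solvable with polylogarithmic width.*

With $O(n)$ connections and $d=n^{o(1)}$, no constant depth is therefore enough. With $O(n)$ connections and $d=O(1)$, the depth must be $\Omega(\log n)$.

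The parameters in (a) may depend on $\pi$. The bound thus also applies to a single network that receives the addresses $\pi(k)$ as input.

**Theorem 2 (pattern).** *Fix any $p=n^{o(1)}$ cycling patterns with vertex expansion $\alpha$.*

*(a) Let $f$ satisfy Assumption 1 and let $b=n^{o(1)}$. There is a Transformer $g$ on these patterns, of width $n^{o(1)}$ and depth $n^{o(1)}/\alpha$, with $\mathsf d_1(f,g)\le2^{-b}$. On inputs whose entries are multiples of $2^{-b}$, it has uniform error at most $2^{-b}$ and state size $n^{o(1)}$.*

*(b) There is a permutation $\pi$ such that every depth-$L$ Transformer $g$ on these patterns satisfies the following.*

1. *If $\|f_\pi-g\|_\infty<1/2$ on $\{0,1\}^n$ and $g$ has state size $w$ there, then $Lw\ge1/\alpha$.*
2. *If $\|f_\pi-g\|_\infty<1/2$ on $[0,1]^n$, then $Ld\ge1/\alpha$.*
3. *If $\mathsf d_1(f_\pi,g)\le1/8$, the width is at most $n$, and the parameters have magnitude at most $2^n$, then $L^3d\log n=\Omega(1/\alpha)$.*

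Parts (a) and (b1) match: at subpolynomial state size, the worst-case depth is $n^{\pm o(1)}/\alpha$. Parts (b2) and (b3) show that exact real arithmetic does not remove the obstruction.

### 3.4 Consequences for existing sparse Transformers

We use the definitions in [24, §3.4], with segment length $\sqrt n$ (an integer) for Fixed and Strided.

| Pattern | Connections | $\alpha$ | Depth, up to $n^{\pm o(1)}$ |
|---|---|---|---|
| Star, or a constant window with $O(1)$ global tokens | $\Theta(n)$ | $\Theta(1/n)$ | $n$ |
| Fixed | $\Theta(n^{3/2})$ | $\Theta(n^{-1/2})$ | $\sqrt n$ |
| Strided | $\Theta(n^{3/2})$ | $\Theta(1)$ | $1$ |
| 3-regular expander | $4n$ | $\Theta(1)$ | $1$ |

For Star, $\lfloor n/2\rfloor$ consecutive ordinary tokens have $O(1)$ neighbors.

For Fixed, call the last token of each segment its summary. The other tokens of a segment have one out-neighbor, so $\alpha=O(n^{-1/2})$. Conversely, let $|S|\le n/2$. If $S$ contains a summary, then $\partial^+S=[n]\setminus S$. Otherwise $\partial^+S$ contains the summary of each segment that $S$ meets. If $S$ misses a quarter of the summaries, they lie in $\partial^-S$. Otherwise the segments that $S$ meets contribute at least $n/4$ tokens to $\partial^-S$.

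For Strided, arrange the tokens row by row in a square. Join each ordered pair by two nearly equal row steps and one column step. Each token lies on $O(n)$ of these paths. At least $|S|n/2$ paths leave $S$ and as many enter it, so $\alpha=\Omega(1)$.

Fixed and Strided thus have the same order of connections but polynomially different power. Star is also the weakest pattern at depths 2–4 in the copying experiment of [24].

**Corollary 3.** *Patterns with $p=n^{o(1)}$ simulate all dense Transformers satisfying Assumption 1 with subpolynomial depth and width if and only if $\alpha=n^{-o(1)}$. This holds at subpolynomial state size, and also in $\mathsf d_1$ with exact arithmetic and parameters of magnitude at most $2^n$. One pattern with $4n$ connections suffices.*

## 4 Proof sketch and discussion

### 4.1 Sketch of the proofs

The lower bound in Theorem 1 has two steps.

**Step 1.** A shallow network cannot oscillate too often along a line, as in [22]. High accuracy therefore forces its Jacobian to be close to a permutation matrix at some point.

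**Lemma 4.** *If $\pi$ is solvable, there are $J_1,\dots,J_L\in\mathbb R^{nd\times nd}$ with two properties. The $d\times d$ block $(k,j)$ of $J_l$ vanishes unless $j\in\mathcal A^l_k$. The $n\times n$ matrix $J$ of top-left entries of the blocks of $J_L\cdots J_1$ satisfies $|J_{kj}-\mathbb 1\{j=\pi(k)\}|\le1/(4n^2)$.*

**Step 2.** We regard the entries of the $J_l$ as variables. The polynomials $\prod_kJ_{k,\pi(k)}$ for solvable $\pi$ are linearly independent, and they lie in a space of small dimension. This kind of dimension count goes back to Shoup and Smolensky [20] and to Rónyai, Babai and Ganapathy [17].

**Lemma 5.** *At most $(2e\kappa d^2)^{nL}$ permutations admit matrices as in Lemma 4.*

Theorem 2(b) is a cut argument in the tradition of [13, 18]. Theorem 2(a) has three steps.

**Step 1.** We compute the dense network with an almost linear parallel circuit. Besides truncation and polynomial approximation [8, 9], we use a version of Macbeath regions, a tool for approximating convex bodies [2].

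**Lemma 6.** *Under Assumption 1, $f$ can be evaluated on $n^{o(1)}$-bit entries, to any $n^{o(1)}$ bits of accuracy, by a Boolean circuit of size $n^{1+o(1)}$ and depth $n^{o(1)}$.*

**Step 2.** We turn expansion into routing, a connection due to Leighton and Rao [11]. Our proof for directed vertex expansion adapts the cut-matching game [10] and two-phase routing [23].

**Lemma 7.** *Every permutation can be routed along the edges of the pattern in $O(\alpha^{-1}\log^3n)$ steps, with $O(\log n)$ packets at any token at any time.*

**Step 3.** We execute the circuit with softmax and ReLU blocks.

**Lemma 8.** *Consider a Boolean circuit of size $n^{1+o(1)}$ and depth $n^{o(1)}$, with $n^{o(1)}$ input and output bits per token. A Transformer on the given patterns computes it exactly, with width and state size $n^{o(1)}$ and depth $n^{o(1)}/\alpha$.*

### 4.2 Main difficulties and limitations

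The usual arguments do not give Theorem 1(a). Receptive fields cover everything once there is a global token. Cuts are insufficient, because depth-two superconcentrators have $O(n\log^2n)$ edges and no bottleneck between any sets of inputs and outputs [14]. Parameter counting fails because $E$ alone can store $\pi$.

Pippenger and Yao [15] obtained the exponent $1+1/L$ for switching networks, where each value travels along its own path. A Transformer may instead mix values and cancel them later. Lemma 5 shows that mixing does not change the exponent.

The results have the following limits.

- They concern fixed patterns, and the constructions are for encoders.
- Theorem 1 uses real-valued tokens and accuracy $n^{-CL^2}$. We do not prove it at constant error.
- We do not claim that the exponent of $L$ in Theorem 2(b3) is optimal.
- In Theorem 2(a), $E$ stores the routing schedule in high-precision numbers that do not depend on the input.
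- Theorem 2(a) does not cover growing head size or arbitrary logits. Conditional hardness [1, 8, 25] indicates that some restriction is necessary.

## 5 Conclusion

Universality does not distinguish among connected sparse patterns, but depth does. Copying in $L$ narrow layers costs $n^{1+1/L\pm o(1)}$ connections per layer, and the overhead of a pattern under Assumption 1 is the inverse of its vertex expansion. It remains open whether dense heads of large size unconditionally require polynomial overhead on expanders. By Lemma 8, proving this at finite precision would give a superlinear size lower bound for Boolean circuits of subpolynomial depth.

---

## A Outline and notation

Appendix B proves Theorem 1, and Appendix C proves Theorem 2(b). Appendices D, E and F prove Lemmas 6, 7 and 8 and complete Theorem 2(a). Auxiliary symbols are local to each proof.

We call a quantity *small* if it is at most $n^{o(1)}$, and write $\mathrm{clip}(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$.

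Both constructions use a *fetch head*. Store distinct codes $c_j\in\{\pm1\}^{\lceil\log n\rceil}$ in $E$ and use them as keys. If token $k$ has query $\beta c_j$ with $j\in\mathcal A_k^l$, it puts weight at least $1-ne^{-2\beta}$ on token $j$.

## B Proof of Theorem 1

### B.1 Replacing softmax by a piecewise rational map

The *tests* of a block are its differences of attention scores and its ReLU pre-activations.

**Lemma 9.** *Let $g$ have depth and width at most $n$, and parameters of magnitude at most $2^n$. There is a network $\tilde g$ on the same patterns with $\|g-\tilde g\|_\infty\le2^{-n}$ on the unit cube. Each of its blocks has $n^{O(1)}$ tests. Once their signs are fixed, the block and its tests are rational functions of degree $n^{O(1)}$, with no poles at inputs having those signs.*

*Proof.* Let $K=n^4$ and $\tau(u)=\sum_{a\le K}u^a/a!$. For $0\le u\le K/10$,
$$0\le1/\tau(u)-e^{-u}\le u^{K+1}/(K+1)!\le2^{-K}.$$
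Both functions are positive and decreasing, so they differ by $2^{-\Omega(K)}$ on all of $[0,\infty)$.

Replace $\mathrm{softmax}[v]$ by the probability vector proportional to $1/\tau(\max_iv_i-v_j)$. The normalizing sum is at least 1, so the vector changes by $2^{-\Omega(K)}$ in $\ell_1$.

In either network, all activations are at most $2^{O(n^2)}$. On that range a softmax block is $2^{O(n^2)}$-Lipschitz. The accumulated error is at most $2^{O(n^3)-\Omega(n^4)}$. The remaining claims follow from the formula and from $\tau\ge1$ on $[0,\infty)$. ∎

### B.2 Proof of Lemma 4

Put $\eta=1/(4n^2)$ and $u=\tilde g_k-x_{\pi(k)}$, so that $\int|u|\le2\epsilon$. Restrict the input to a segment in direction $j$.

After $l$ blocks, the activations are piecewise rational functions of degree $n^{O(l)}$. Block $l$ splits each existing piece into at most $n^{O(l)}$ pieces, at the zeros of those tests that do not vanish identically on it. Hence, apart from finitely many points, $\{|u'|>\eta\}$ is a union of at most $P=n^{O(L^2)}$ intervals on each of which $u'$ has constant sign.

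On such an interval of length $\lambda$ we have $\int|u|\ge\eta\lambda^2/4$. If the total length is $\mu$, Cauchy–Schwarz gives $\int|u|\ge\eta\mu^2/(4P)$. Averaging over parallel segments with Jensen's inequality,
$$\Pr_x\big[|\partial_ju|>\eta\big]\le\sqrt{8P\epsilon/\eta}<n^{-2}$$
when $C$ is large. A union bound over $(k,j)$ leaves a set of positive measure on which the Jacobian of $\tilde g$ is entrywise within $\eta$ of the permutation matrix.

The signs of all tests partition the cube into finitely many semialgebraic sets, whose boundaries have measure zero. Choose a point of our set in the interior of one part. Near it, $\tilde g$ agrees with the composition of the rational blocks given by those signs.

Let $J_l$ be the Jacobians of these blocks. They have the required support, since output token $k$ of block $l$ involves only tokens in $\mathcal A_k^l$. We absorb the choice of input and output rows into $J_1$ and $J_L$. The chain rule finishes the proof. ∎

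### B.3 Proof of Lemma 5 and Theorem 1(a)

The permitted entries of $J_1,\dots,J_L$ form a vector $z$ of $V=\kappa nLd^2$ variables. Each $J_{kj}(z)$ is homogeneous of degree $L$. Therefore
$$P_\pi(z)=\prod_{k=1}^nJ_{k,\pi(k)}(z)$$
is homogeneous of degree $nL$.

Let $\Sigma$ be the set of permutations that admit matrices as in Lemma 4, and fix a witness $z_\sigma$ for each $\sigma\in\Sigma$. At $z_\sigma$, entry $(k,\sigma(k))$ of $J$ is at least $3/4$. The absolute values of the other entries in its row sum to at most $1/(4n)$. So
$$
\sum_{\pi}|P_\pi(z_\sigma)|\le\prod_k\sum_j|J_{kj}(z_\sigma)|\le\Big(1+\frac1{3n}\Big)^nP_\sigma(z_\sigma)<2P_\sigma(z_\sigma).
$$
The matrix $[P_\pi(z_\sigma)]_{\sigma,\pi\in\Sigma}$ is strictly diagonally dominant, hence nonsingular. The polynomials $P_\pi$ for $\pi\in\Sigma$ are thus linearly independent. Counting monomials and using $\kappa\ge1$,
$$
|\Sigma|\le\binom{V+nL-1}{nL}\le\Big(\frac{e(V+nL)}{nL}\Big)^{nL}\le(2e\kappa d^2)^{nL}.
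$$
This proves Lemma 5. If $|\Sigma|\ge2^{-n}n!\ge(n/2e)^n$, then $\kappa d^2\ge n^{1/L}/(2e)^2\ge n^{1/L}/30$. ∎

### B.4 Proof of Theorem 1(b)

For $L=1$, use the dense pattern. Otherwise choose $N=2^\nu$ with $16(L+1)n\le N<32(L+1)n$, and split $\nu$ bit positions into $L$ nearly equal groups.

Form a graph with levels $0,\dots,L$, each a copy of $\{0,1\}^\nu$, in which step $l$ may change the bits of group $l$. Its degrees are $O(n^{1/L})$. Each node of the first level has a unique path to each node of the last.

**Choosing endpoints.** Draw $\lceil3\log n\rceil$ independent pairs of uniformly random maps $a_i,b_i:[n]\to\{0,1\}^\nu$. Under pair $i$, a packet from $j$ to $k$ follows the path from $a_i(j)$ to $b_i(k)$.

Fix $s$ packets with distinct sources and distinct targets, and order them. Under one pair, their paths are independent and uniform at each level. Given the earlier paths, a path meets one of them with probability at most $(L+1)n/N\le1/16$. At least $s/2$ paths do so with probability at most $2^s16^{-s/2}=2^{-s}$.

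This happens under all pairs with probability at most $n^{-3s}$, and there are at most $n^{2s}$ sets of packets. We may therefore fix the maps so that every partial permutation has half of its packets on disjoint paths under some pair. By repeated halving, every permutation splits into $O(\log n)$ systems of disjoint paths.

**The patterns.** Distribute each intermediate level evenly among the tokens, with $O(L)$ nodes per token. At level 0, token $j$ represents all the $a_i(j)$. At level $L$, token $k$ represents all the $b_i(k)$. The edges of the graph, together with self-connections, give $O(n^{1+1/L}\log n)$ connections per layer.

**The network.** Each token holds $O(L\log n)$ packets at each level. Greedily color the packets with $O(L^2\log n)$ colors so that two packets of one color never occupy the same token at the same level.

Use one fetch head per color and block, writing to a fresh coordinate, with all addresses stored in $E$. Idle tokens address themselves. All fetched values lie in $[0,1]$.

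The last feed-forward layer outputs $\sum_c\mathrm{ReLU}(z_c+e_c-1)$. Here $z_c$ is the final value for color $c$, and $e$ is the indicator of the desired color, stored in $E$. The uniform error is at most $Lne^{-2\beta}$, which is below $\epsilon/n$ for polylogarithmic $\beta$. ∎

## C Proof of Theorem 2(b)

Let $S$ attain the minimum defining $\alpha$, with boundary $\partial$, and put $s=|S|$. Choose $S'\subseteq[n]\setminus S$ of size $s$.

- If $\partial=\partial^+S$, let $\pi$ copy from $S$ to $S'$, and fix the inputs outside $S$. By induction on depth, all states outside $S$ are determined by the states of $\partial$ at depths $1,\dots,L$.
- If $\partial=\partial^-S$, let $\pi$ copy from $S'$ to $S$, and fix the inputs outside $S'$. All states in $S$ are determined by the states of $\partial$ at depths $0,\dots,L-1$.

In both cases, the map from the $s$ source values to the $s$ target outputs factors as $\psi\circ\chi$. The map $\chi$ lists $L\alpha s$ token states, which comprise $N=L\alpha sd$ real numbers.

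**Part 1.** The map $\chi$ must be injective on $\{0,1\}^s$, so $L\alpha sw\ge s$.

**Part 2.** Suppose $N<s$. By the Borsuk–Ulam theorem, the continuous map $\chi$ takes the same value at two antipodal points of the boundary of $[0,1]^s$. These points differ by 1 in some coordinate, which contradicts the error bound. Hence $N\ge s$.

**Part 3.** We may assume $L\le n$. Apply the factorization to $\tilde g$ from Lemma 9. Fix the other inputs so that the mean $\ell_1$ error is at most $1/6$. The error is then at most $1/3$ on at least half of $[0,1]^s$.

Each sign vector of $\psi-\frac12$ is compatible with a set of such inputs of volume at most $(5/6)^s$. So $\psi-\frac12$ has at least $\frac12(6/5)^s$ sign vectors.

On the other hand, $t$ polynomials of degree at most $\Delta$ in $N$ variables have at most $O(t\Delta)^N$ sign vectors [16]. Apply this successively to the numerators and denominators of the tests and outputs. Once earlier signs are fixed, those in block $l$ have degree $n^{O(l)}$ in the arguments of $\psi$. There are thus at most $n^{O(NL^2)}$ sign vectors. It follows that $s=O(NL^2\log n)$, as claimed. ∎

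## D Proof of Lemma 6

Put $D=m-1$ and $I=[-1,1]^D$. Constants may depend on $D$.

### D.1 Covering a convex function by nearly affine pieces

For a parallelepiped $P=c+AI$, write $2P=c+2AI$. The *grid* is $R^{-2}\mathbb Z^D$, where $R$ is a large integer.

**Lemma 10.** *Let $\phi:\mathbb R^D\to\mathbb R$ be convex and $R$-Lipschitz. From its grid values in $2I$, one can compute in $R^{O(1)}$ operations a cover of $I$ by $O(R^{D/2}\log R)$ parallelepipeds $P=c+AI$. Here $c$ and the columns of $A$ are grid points, $A$ is invertible, and $2P\subseteq2I$. Every affine function $\ell$ supporting $\phi$ at $c$ satisfies $0\le\phi-\ell\le1$ on $2P$.*

*Proof.* Define the symmetric convex body
$$M_x=\{u:\|u\|_2\le1,\ \phi(x+u)+\phi(x-u)-2\phi(x)\le1\}.$$
It contains the ball of radius $1/(2R)$. When working at a single point $x$, we subtract a supporting affine function, so that $\phi\ge0=\phi(x)$. Then $\phi\le1$ on $x+M_x$.

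**Nearby bodies are comparable.** Let $y=x+v$ with $v\in M_x/2$. For $u\in M_x/2$, the second difference at $y$ is at most 2, so $u/2\in M_y$. For $u\in M_y$, we have $\phi(y\pm u)\le3$. Since $x\pm u/2$ is the midpoint of $y\pm u$ and $x-v$, we get $\phi(x\pm u/2)\le2$, so $u/8\in M_x$. Thus
$$M_x\subseteq4M_y,\qquad M_y\subseteq8M_x.\tag{1}$$

**Few bodies have little volume.** Let $G_x$ be the Minkowski sum of the unit ball and
$$\{g:\phi(y)\ge\phi(x)+g\cdot(y-x)-1\text{ for all }y\}.$$
We claim that for each $u$ on the boundary of $M_x$, the functional $g\mapsto g\cdot u$ varies by at least $1/2$ on $G_x$. This is clear if $\|u\|_2=1$.

Otherwise, after changing the sign of $u$ if necessary, $\phi(x+u)\ge1/2$. A subgradient $g$ at $x+u$ then satisfies $g\cdot u\ge1/2$ and $\phi(y)\ge g\cdot(y-x)-g\cdot u$. Since $\phi\ge0$, both $0$ and $g/(2g\cdot u)$ belong to $G_x$, which proves the claim.

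So $G_x-G_x$ contains half the polar body of $M_x$. The Rogers–Shephard inequality gives $\mathrm{vol}(G_x-G_x)\le4^D\mathrm{vol}(G_x)$. John's theorem bounds the product of the volumes of $M_x$ and its polar from below. Hence
$$\mathrm{vol}(G_x)\,\mathrm{vol}(M_x)=\Omega(1).\tag{2}$$

Return to the original $\phi$, and consider $\Gamma=\{(x,g):x\in2I,\ g\in G_x\}$. Any two of its points satisfy $(g-g')\cdot(x-x')\ge-O(1)$. If they have the same value of $z=g+Rx$, it follows that $\|x-x'\|_2=O(R^{-1/2})$. Also $\|z\|_2=O(R)$. The change of variables $(x,g)\mapsto(x,z)$, which is Minty's parametrization, preserves volume. Therefore
$$\int_{2I}\mathrm{vol}(G_x)\,dx=O(R^{D}R^{-D/2})=O(R^{D/2}).\tag{3}$$

**The cover.** Put $\lambda=1/(600D)$. Choose a maximal set of grid points $c\in I$ whose bodies $c+\lambda M_c$ are disjoint. By (1) and (2), each contributes $\Omega(1)$ to (3), so there are $O(R^{D/2})$ of them. For any grid point $y\in I$, the body $y+\lambda M_y$ meets some $c+\lambda M_c$. Applying (1) at a common point gives $M_y\subseteq32M_c$, so $y\in c+33\lambda M_c$.

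By John's theorem, there is a centered parallelepiped $Q$ with $Q\subseteq M_c\subseteq DQ$. Rounding the matrix of $Q/4$ to the grid gives $A$ with $Q/8\subseteq AI\subseteq Q/2$. In particular, $33\lambda M_c\subseteq AI/2$.

Call a grid pair $(c,A)$ with $c\in I$ *admissible* if $2R^{-2}I\subseteq AI$ and $2AI\subseteq M_c$. There are $R^{O(1)}$ candidates, and both inclusions can be tested at vertices. We have shown that $O(R^{D/2})$ admissible sets $c+AI/2$ cover the grid points of $I$. Greedy set cover finds $O(R^{D/2}\log R)$ that do. The corresponding sets $c+AI$ cover $I$ and have the stated properties. ∎

### D.2 Reduction to exponential sums

The activations of $f$, and the Lipschitz constants of compositions of its blocks on the relevant range, are at most $2^{n^{o(1)}}$. The token-wise maps have small circuits. It therefore suffices to compute one value coordinate of one head, with $O(T)$-bit inputs and values $v_j\in[-1,1]$, to within $n^{O(1)}2^{-T}$. Here $T\ge\log^2n$ is a small integer.

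Rescale so that the keys satisfy $\|k_j\|_\infty\le1$ and the queries satisfy $\|q\|_\infty\le n^{2/D+o(1)}$. Queries with $\|q\|_\infty<2^{-T}$ receive the mean value.

As in [9], group the other queries by the position, sign and dyadic magnitude $\rho$ of a largest coordinate. The number of groups is small. In each group, after a signed permutation of coordinates, $q=t\rho(x,1)$ with $x\in I$ and $t\in[1,2]$.

An *instance of scale $\Lambda$* consists of affine functions $\ell_j(x)=a_j\cdot x+b_j$ with $\|a_j\|_\infty\le\Lambda$, which we still call keys, and weights $w_j\ge0$ of total at most $3n$. Define
$$Z(x,t)=\sum_jw_je^{t\ell_j(x)},\qquad\phi(x)=\max_j\ell_j(x).$$
*Error $\eta$* will mean absolute error at most $\eta e^{t\phi(x)}$ on $I\times[1,2]$. Removing keys only lowers $\phi$, so the errors of successive steps add.

For our head, $\ell_j(x)=\rho(x,1)\cdot k_j$ and $\Lambda=\max(1,\rho)$, so $\Lambda^{D/2}\le n^{1+o(1)}$. The output is the ratio of the sums with weights $2+v_j$ and with weights $1$, minus 2. Both sums are at least $e^{t\phi(x)}$. Error $n^{O(1)}e^{-T}$ is therefore enough.

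Set $R=T2^{\lceil\sqrt{\log n}\rceil}$, and let $N=O(R^{D/2}\log R)$ be the bound in Lemma 10. While $\Lambda>R^2$, we put $\delta=D\Lambda/R\ge T$ and pass to instances of scale $3\delta$. The number $S=S(\Lambda)$ of such steps is $O(\sqrt{\log n})$ and satisfies $(R/3D)^S\le\Lambda$. Hence
$$N^S\le\Lambda^{D/2}\,O(\log R)^S\le n^{1+o(1)}.\tag{4}$$

### D.3 Compressing the keys

We replace any instance by a reweighted subset of at most $N^{S(\Lambda)}R^{O(1)}$ keys. The total weight does not increase, and the error is $n^{O(1)}e^{-T}$.

**Base case, $\Lambda\le R^2$.** Discard the keys with $b_j<\max_ib_i-2D\Lambda-T$. This has error at most $3ne^{-T}$. For the remaining keys, $t(\ell_j(x)-\max_ib_i)$ has magnitude $O(R^2)$. On this range, a Taylor polynomial of degree $O(R^2)$ approximates the exponential with relative error $e^{-T}$.

Up to error $O(ne^{-T})$, the sum $Z$ thus depends only on $\mu=R^{O(1)}$ weighted moments of the points $(a_j,b_j)$, including the total weight. Any $2\mu$ weighted points can be replaced by $\mu$ of them with nonnegative weights and the same moments, by finding a basic feasible solution of a linear program.

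Apply this reduction along a binary tree, rounding weights down to multiples of $2^{-2T}$ after each use. Each rounding adds error at most $e^{-T}$.

**Recursive case.** Define the convex function
$$\psi(a)=\max\{a\cdot x-\phi(x):x\text{ a grid point of }I\}.$$
It satisfies $\psi(a_j)\le-b_j$. By the fineness of the grid, $a\cdot x-\phi(x)\le\psi(a)+\delta$ for all $x\in I$ and $a\in2\Lambda I$.

Apply Lemma 10 to $u\mapsto\psi(\Lambda u)/\delta$ and rescale. This covers $\Lambda I$ by at most $N$ cells $P=a_P+AI$. If $x_P$ attains the maximum in $\psi(a_P)$, then
$$0\le\psi(a)-\psi(a_P)-x_P\cdot(a-a_P)\le\delta\qquad(a\in2P).$$
Assign each key to one cell containing its slope.

Suppose $a_j\in P$ and $\ell_j(x)\ge\phi(x)-T$ at some $x\in I$. Then $a_j\cdot x-\phi(x)\ge\psi(a_j)-T$. For every $u\in I$, the point $a_j+Au$ lies in $2P$, so
$$(Au)\cdot x\le\psi(a_j+Au)-\psi(a_j)+\delta+T\le(Au)\cdot x_P+3\delta.$$
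Consequently $y=A^T(x-x_P)/(3\delta)$ lies in $I$.

Write $a_j=a_P+Au_j$ with $u_j\in I$. Then
$$\ell_j(x)=a_P\cdot x+3\delta\,u_j\cdot y+\big(b_j+(Au_j)\cdot x_P\big).$$
After removing the common term $a_P\cdot x$, the keys of $P$ form an instance of scale $3\delta$ in the variable $y$. Compress it recursively.

When $y\in I$, the recursive error bound applies. When $y\notin I$, every key of $P$ is below $\phi(x)-T$, so its old and new sums both lie in $[0,3ne^{-T}e^{t\phi(x)}]$. The errors add over the at most $N^S$ leaves, and (4) gives the claimed bound.

### D.4 Answering the queries

First compress the instance. If $\Lambda\le R^2$, each query computes $\ln Z$ directly from the $R^{O(1)}$ remaining keys.

Otherwise apply Lemma 10 to $\phi/\delta$, and send each query to one cell $P=c+AI$ containing it. Let $\ell$ be a key attaining $\phi(c)$, and put $\ell'_j(y)=(\ell_j-\ell)(c+Ay)$. Then $\ell'_j\le\delta$ on $2I$.

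If $\ell_j\ge\phi-T$ somewhere in $P$, then $\ell'_j\ge-T$ somewhere in $I$. Its slope therefore has $\ell_1$ norm at most $\delta+T\le3\delta$. We may discard all keys of larger slope, at error $3ne^{-T}$. Recurse on the resulting instance of scale $3\delta$, and add $t\ell(x)$ to the logarithm it returns.

At recursion depth $i\ge1$ there are at most $N^i$ instances, each receiving at most $N^{S-i+1}R^{O(1)}$ keys. By (4), each depth holds $n^{1+o(1)}$ keys and queries in total. Each query accumulates error $n^{O(1)}e^{-T}$.

### D.5 Size and depth of the circuit

Process all instances at one depth in parallel. Including the compression steps, there are polylogarithmically many stages. Each consists of small local computations, sorting, and maxima or broadcasts within groups of records. Evaluating $\phi$ on the grid multiplies the number of records only by $R^{O(1)}$.

The geometric steps use exact rationals. Bit lengths grow by at most a constant factor per recursion level, so they stay small. Compression returns original keys with rounded weights and adds no further growth.

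Sorting networks [3] and segmented prefix computations implement each stage on $n^{1+o(1)}$ records with size $n^{1+o(1)}$ and small depth. Repeating over all groups, value coordinates, heads and blocks proves Lemma 6. ∎

## E Proof of Lemma 7

### E.1 Linking two sets

We first show that any two sets $S,S'$ of equal size $s$ can be matched by walks of length $\tau=O(\alpha^{-1}\log n)$, with at most two walks at a token at a time. Self-connections allow a walk to wait.

Every set $X$ satisfies
$$|\partial^+X|\ge\tfrac\alpha3\min(|X|,n-|X|).$$
For $|X|>n/2$, this follows from $\alpha\le2$ and the in-expansion of the complement of $X\cup\partial^+X$, whose in-boundary lies in $\partial^+X$.

Delete fewer than $s/2$ token–time pairs. Let $X_t$ be the tokens still reachable from $S$ at time $t$, and put $G_t=s+\sum_{i<t}|\partial^+X_i|$. Then $G_t/2\le G_t-s/2<|X_t|\le G_t$, so
$$G_{t+1}-G_t\ge\tfrac\alpha6\min(G_t,n-G_t).$$
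For a suitable $\tau=O(\alpha^{-1}\log n)$, this gives $G_\tau\ge n-1/2$. Thus $|X_\tau|>n-s$, and $X_\tau$ meets $S'$.

Now give each token–time pair capacity 2, and each source and sink arc capacity 1. Consider a cut that removes $a$ source arcs and $b$ sink arcs. By the preceding paragraph, applied to the remaining sources and sinks, it must also remove at least $(s-\max(a,b))/2$ token–time pairs. Its capacity is at least $s$. An integral maximum flow gives the walks.

### E.2 Building a rapidly mixing walk

In each round, a walker either stays or follows a permutation $\sigma$, with equal probability. Let $P_k\in\mathbb R^n$ list the probabilities of being at $k$ from each starting token. The matrix of these vectors is doubly stochastic. Put $\Phi=\sum_k\|P_k-\mathbf 1/n\|_2^2$. One round decreases $\Phi$ by $\frac14\sum_k\|P_k-P_{\sigma(k)}\|_2^2$.

Let $g$ be a standard Gaussian vector and $z_k=g\cdot(P_k-\mathbf 1/n)$. By the Paley–Zygmund inequality and Gaussian tail bounds, some $g$ satisfies
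$$\sum_kz_k^2\ge\Phi/2,\qquad(z_j-z_k)^2\le O(\log n)\|P_j-P_k\|_2^2\quad\text{for all }j,k.$$
Use §E.1 twice to obtain a permutation $\sigma$ exchanging the lowest and highest $\lfloor n/2\rfloor$ tokens in the order of $z$. Since the $z_k$ have mean zero,
$$\sum_k(z_k-z_{\sigma(k)})^2\ge\sum_k(z_k-\mathrm{median}(z))^2\ge\Phi/2.$$
So $\Phi$ shrinks by a factor $1-\Omega(1/\log n)$. After $O(\log^2n)$ rounds, every transition probability is at least $1/(2n)$.

### E.3 Routing a prescribed permutation

Each packet independently chooses a uniform intermediate token. It follows the walk conditioned to end there. It then follows the walk again, conditioned to end at its destination.

In either phase, the expected number of packets on a trajectory is at most twice the probability of that trajectory under the unconditioned walk from its start. By double stochasticity, the expected load on each token between rounds is at most 2. By Chernoff's bound and a union bound, all these loads are $O(\log n)$ with positive probability.

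Within a round, §E.1 increases the load by only a constant factor. The total time is $O(\tau\log^2n)$. ∎

## F Proof of Lemma 8 and Theorem 2(a)

### F.1 Proof of Lemma 8

Each token has a small number of Boolean registers. It also needs *advice* bits, which depend on its position and the block but not on the input.

As in [21], a bit sequence $a_1,a_2,\dots$ is stored in $E$ as $\theta=\sum_i2a_i3^{-i}$. One feed-forward layer reads $a_1=\mathrm{clip}(3\theta-1)$ and replaces $\theta$ by $3\theta-2a_1$. Old contents of a coordinate are cancelled using $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. With $O(\log n)$ such sequences, each block receives $O(\log n)$ fresh advice bits.

A block can now perform either of two operations exactly.

- It can apply a Boolean gate to registers and advice at all tokens, using $\mathrm{NAND}(u,v)=1-\mathrm{ReLU}(u+v-1)$.
- It can let each token read a register of a neighbor named by its advice. A fetch head with $\beta=\log(8n)$ writes a value $z$ within $1/8$ of the bit into a zero coordinate. The feed-forward layer stores $\mathrm{clip}(3z-1)$ and resets that coordinate.

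One step of Lemma 7 is a bipartite multigraph of degree $O(\log n)$, so it splits into $O(\log n)$ matchings. For each matching, senders use advice to select their outgoing bit. During the next $p$ blocks, each receiver fetches the bit in a block whose pattern contains the required edge. It then uses advice to store the bit in the right register. Any permutation of bits thus takes $n^{o(1)}/\alpha$ blocks.

Reduce the circuit to fan-in and fan-out two, and assign a small number of gates to each token. The wires entering one level of gates form a bipartite multigraph of small degree between tokens. They split into a small number of partial permutations. Route these in turn, and evaluate the gates locally under the control of the advice.

There is a small number of levels, so the depth is $n^{o(1)}/\alpha$. Only the Boolean registers depend on the input, so the state size is small. ∎

### F.2 Finishing the proof

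Choose a small $b'>b$ such that truncating the inputs to $b'$ bits changes $f$ by at most $2^{-b}/4$ in entrywise $\ell_1$ norm. Take the circuit of Lemma 6 with the same accuracy.

For each input entry $x$, feed-forward layers extract the first $b'+1$ binary digits of $y=x/2$. They iterate $y\leftarrow2y-a$, where $a=\mathrm{clip}(1+(2y-1)/\zeta)$ and $\zeta\le2^{-b'}$. Extraction is exact on multiples of $2^{-b}$, where each intermediate value has at most $b+1$ bits. It is also exact outside a set of measure $O(b'\zeta)$ per entry.

Apply Lemma 8 to these digits, clip the output bits, and combine them linearly. This gives the claimed uniform error and state size on multiples of $2^{-b}$.

Both $f$ and $g$ are bounded by $2^{n^{o(1)}}$ on the whole cube. A suitable $\zeta=2^{-n^{o(1)}}$ therefore makes the exceptional set contribute at most $2^{-b}/2$ to $\mathsf d_1(f,g)$. The remaining inputs contribute at most $2^{-b}/2$. All parameters have magnitude at most $2^{n^{o(1)}}$, so Corollary 3 follows as well. ∎
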